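# The Laplacian of an Imperfectly Observed Network

Claude

*Autonomous unpublished manuscript*

**Abstract** In a model of Aldous and Li, each edge of an unknown weighted graph is seen at the times of a Poisson process whose rate is the edge's weight. We show that at time $t$, whatever the weights, one can delete a fraction $O(\exp(-c\varepsilon^2\lambda t))$ of the vertices so that the true and observed Laplacians of the remaining graph agree up to relative error $\varepsilon$ and additive error $\varepsilon\lambda$. The exponent is optimal up to the absolute constant $c$. Moreover, a spectral gap on a large vertex set passes from either network to the other, with asymptotically no loss in the gap or in the size of the set. This solves the main open problem of Aldous and Li, and gives a universal stopping rule for the restricted spectral gap. The comparison theorems also hold for bond percolation on any finite graph.

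**Keywords** network · statistical estimation · spectral gap · percolation

**Mathematics Subject Classification** 05C80 · 05C50 · 60B20 · 62L12

## 1 Introduction

A random graph is known to resemble its expectation spectrally in two situations.

*Many edges.* Matrix concentration inequalities allow any underlying geometry, but on $n$ vertices they cost a factor $\log n$ in the number of edges.

*Special geometry.* A bounded number of edges per vertex is enough if the underlying graph is mean-field or pseudo-random, provided some exceptional vertices are discarded.

Aldous and Li [1] posed a problem that falls outside both. Suppose we have seen a bounded number of interactions per vertex of an arbitrary network, and a large part of the observed graph is well connected. Does it follow that a large part of the true network is well connected? They singled this out as their key open problem. They proved a weak version in terms of multicommodity flows, and regarded the natural version, for the spectral gap, as very difficult [1, sections 1.2 and 4.1].

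We prove the spectral gap version and its converse, with no assumption on the network. Both come from a method that compares the entire Laplacians. Earlier work is discussed in section 5.3.

### 1.1 The framework

A *network* $G$ consists of a set $V$ of $n\ge2$ vertices and a weight $w_e\ge0$ for each pair $e=xy$. The network $G^{\rm true}$ is unknown. We observe independent Poisson processes $M_e(t)$ of rates $w_e$. These form a multigraph $\mathbf M(t)$, and $G^{\rm obs}(t)$ is the network with weights $M_e(t)/t$.

For $S\subset V$, the Laplacian of the induced network $G[S]$ has quadratic form
$$\mathcal D(f;S)=\sum_{xy\subset S}w_{xy}(f(x)-f(y))^2,\qquad f\in\mathbb R^S.$$
Write $\mathcal D^{\rm true}$ and $\mathcal D^{\rm obs}$ for the forms of our two networks. For $|S|\ge2$, the *spectral gap* ${\rm gap}(G[S])$ is the minimum of $\mathcal D(f;S)$ over $f$ with $\sum f(x)=0$ and $\|f\|^2:=\sum f(x)^2=1$.

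Put $\ell(b)=b\log(en/b)$ and $\ell(0)=0$. This function increases on $[0,n]$, and $V$ has at most $e^{\ell(b)}$ subsets of size at most $b$. The letter $C$ denotes absolute constants that may change from line to line.

### 1.2 Estimating the Laplacian

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $G^{\rm true}$ be any network. Let $0<\varepsilon\le1$, $\lambda,t>0$, $1\le m\le n$ and $0\le r\le n$ satisfy*
$$\ell(m)+\ell(r)\le c\varepsilon^2\lambda tm.\tag{1}$$
*With probability at least $1-\exp(-c\varepsilon^2\lambda tm)$, every $S$ with $|V\setminus S|\le r$ has a subset $S'$ with $|S\setminus S'|<m$ such that*
$$\big|\mathcal D^{\rm obs}(f;S')-\mathcal D^{\rm true}(f;S')\big|\le\varepsilon\big(\mathcal D^{\rm true}(f;S')+\lambda\|f\|^2\big)\quad\text{for all }f\in\mathbb R^{S'}.\tag{2}$$

The basic case is $r=0$, where (1) reads
$$m\ge n\exp(1-c\varepsilon^2\lambda t).$$
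At a large constant time, an exponentially small fraction of the vertices is deleted. Once $\lambda t\ge C\varepsilon^{-2}\log n$ we can take $m=1$ and delete nothing, which recovers the matrix Chernoff regime. The parameter $r$ allows $S$ to be chosen after seeing the data.

### 1.3 Estimating connectivity

Deleting vertices can destroy a spectral gap. The next result says that the deletion can be arranged to keep it. For $0<\eta<1/4$ define
$$\kappa(\eta)=\frac{1-2\sqrt\eta}{1+(2\pi/\log\eta)^2}.$$
This function is decreasing, tends to $1$ as $\eta\to0$, and has $\kappa(1/100)>1/4$.

**Theorem 2** *Under the hypotheses of Theorem 1, and with the same probability, the following holds. Let $S$ be any set with $|V\setminus S|\le r$ and $|S|\ge100m$ on which at least one of the true and observed networks has gap at least $\lambda$.*

*(a) There is $S'\subset S$ with $|S\setminus S'|<m$ on which both networks have gap at least $(\kappa(m/|S|)-\varepsilon)\lambda$.*

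*(b) There is $S'\subset S$ with $|S\setminus S'|<m$ on which both networks have gap at least $\lambda/8$ and*
$$(1-\varepsilon)\mathcal D^{\rm true}(f;S')\le\mathcal D^{\rm obs}(f;S')\le(1+\varepsilon)\mathcal D^{\rm true}(f;S')\quad\text{for all }f.\tag{3}$$

Part (a) justifies the inference sought in [1]. Read in the other direction, it shows that true connectivity does become visible in the data. On the set in (b), all eigenvalues, cut weights and effective conductances agree to within a factor $1\pm\varepsilon$.

The general program of [1] asks for stopping rules whose relative error is small on every network. Define the *restricted gap*
$$\gamma_\delta(G)=\max\{{\rm gap}(G[S]):\ |S|\ge2,\ |V\setminus S|\le\delta n\}$$
and the stopping time
$$T_k=\inf\{t:\gamma_\delta(\mathbf M(t))\ge k\}.$$

**Corollary 1** *Let $0<\varepsilon\le\delta\le1/2$. There are $k_0,c_0>0$, depending only on $\varepsilon$, such that for every $k\ge k_0$ and every connected network,*
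$$\mathbb P\Big((1-\varepsilon)\gamma_{\delta-\varepsilon}(G^{\rm true})\le k/T_k\le(1+\varepsilon)\gamma_{\delta+\varepsilon}(G^{\rm true})\Big)\ge1-2e^{-c_0kn}.$$

Section 2 derives these results from one concentration inequality, which is proved in section 3. Section 4 extends the inference from observed to true connectivity down to gaps of order $1/(nt)$. Section 5 shows that the exponent in Theorem 1, and some slack in $\delta$ in Corollary 1, are necessary.

## 2 Deleting vertices

### 2.1 Cascades

Suppose a test function shows that the current vertex set is unsatisfactory. We charge each vertex at a rate equal to the square of the function there, and delete a vertex when its charge reaches 1. A deletion may create new defects, so we must show that the process stops early.

Formally, a *cascade* on $S$ of duration $m>0$ is a right-continuous step function $(g_s,\ 0\le s<m)$, whose values are unit vectors in $\mathbb R^S$, such that
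$$a_x(s):=\int_0^s g_{s'}(x)^2\,ds'\le1\quad\text{for all }x\in S,\ s\le m.$$
It is *balanced* if every $g_s$ has sum zero. The vector $g_s$ is supported on $S_s=\{x:a_x(s)<1\}$. Since $\sum_xa_x(s)=s$, we have $|S\setminus S_s|\le s$. This gives the following construction.

> $(*)$ Suppose each $S'\subset S$ with $|S\setminus S'|<m$ is assigned a unit vector supported on $S'$. Then there is a cascade of duration $m$ in which $g_s$ is the vector assigned to $S_s$.

Let $\tau_x$ be the time at which $a_x$ reaches 1, with $\tau_x=m$ if it never does. Let $U_x\in L^2[0,m]$ be the function $s\mapsto g_s(x)$. Thus $\|U_x\|\le1$ and $\sum_x\|U_x\|^2=m$. For a finite union of intervals $I\subset[0,m]$, put
$$q^I_{xy}=\int_{I\cap[0,\tau_x\wedge\tau_y]}(g_s(x)-g_s(y))^2\,ds,\qquad q_{xy}=q_{xy}^{[0,m]}.$$
For every $s\le m$,
$$\big|\sqrt{a_x(s)}-\sqrt{a_y(s)}\big|\le\sqrt{q_{xy}}\le\|U_x-U_y\|\le2.\tag{4}$$
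Up to time $\tau_x\wedge\tau_y$ the first inequality is the triangle inequality, and after that time its left side cannot increase.

The *energy* of the cascade in a network is
$$D=\int_0^m\mathcal D(g_s;S_s)\,ds=\sum_{e\subset S}w_eq_e.$$
Write $D^{\rm true}$ and $D^{\rm obs}$ for its two energies, and put
$$\Delta=\int_0^m\big|\mathcal D^{\rm obs}(g_s;S_s)-\mathcal D^{\rm true}(g_s;S_s)\big|\,ds.$$
Here is the main estimate.

**Proposition 1** *Fix $S\subset V$, $1\le m\le n$, $0<\alpha\le1$ and $u\ge0$. With probability at least $1-e^{-u}$, every cascade on $S$ of duration $m$ satisfies*
$$\Delta\le\alpha(D^{\rm true}+D^{\rm obs})+\frac{C(\ell(m)+u)}{\alpha t}.$$

### 2.2 Cascades and the spectral gap

An individual set $S_s$ may have a much smaller gap than $S$. On average over a short cascade, however, little energy is lost.

**Lemma 1** *Consider a balanced cascade on $S$ of duration $m=\eta|S|$, where $\eta<1/4$. There are points $(P_x,\ x\in S)$ in the unit ball of a Hilbert space, with mean $\bar P$, such that*
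$$\|P_x-P_y\|^2\le q_{xy}\ \text{ for all }x,y,\qquad\sum_x\|P_x-\bar P\|^2\ge\kappa(\eta)m.$$
*Consequently the energy of the cascade in any network $G$ is at least $\kappa(\eta)\,m\,{\rm gap}(G[S])$.*

*Proof.* We bend the rays of the unit ball of $L^2[0,m]$ into logarithmic spirals that end at a common point. For $\rho=\|U\|\le1$ define
$$\Phi(U)=\big(U\cos\varphi(\rho),\ \rho\sin\varphi(\rho)\big),\qquad\varphi(\rho)=\frac\pi2\Big(1-\frac{4\log\rho}{\log\eta}\Big)^+.$$
This map preserves norms, equals $(U,0)$ when $\rho\le\eta^{1/4}$, and is constant on the unit sphere. In polar coordinates $U=\rho\omega$,
$$\|d\Phi\|^2=(1+\rho^2\varphi'(\rho)^2)\,d\rho^2+\rho^2\cos^2\varphi(\rho)\,\|d\omega\|^2.$$
So $\Phi$ is $L$-Lipschitz, where $L^2=1+(2\pi/\log\eta)^2$.

Set $P_x=\Phi(U_x)/L$. If $\tau_x=\tau_y=m$, then $\|P_x-P_y\|\le\|U_x-U_y\|=\sqrt{q_{xy}}$. If $\tau_x<m$, then $U_x$ is on the unit sphere, where $\Phi$ is constant. Hence $\|P_x-P_y\|\le1-\|U_y\|\le\sqrt{q_{xy}}$ by (4).

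We have $\sum_xU_x=0$ and $\|\Phi(U)-(U,0)\|\le\sqrt2\|U\|$. Therefore
$$\Big\|\sum_x\Phi(U_x)\Big\|\le\sqrt2\sum_{x:\|U_x\|>\eta^{1/4}}\|U_x\|\le\sqrt2\,m\eta^{-1/4}.$$
It follows that
$$L^2\sum_x\|P_x-\bar P\|^2\ge m-2m^2\eta^{-1/2}/|S|=(1-2\sqrt\eta)m.$$
For the last assertion, apply the definition of the gap to each coordinate of $P$. ∎

### 2.3 Proofs of the comparison theorems

Apply Proposition 1 with $\alpha=\varepsilon/25$ and $u=\ell(r)+c\varepsilon^2\lambda tm$, and take a union bound over the sets $S$ with $|V\setminus S|\le r$. If $c$ is small enough, (1) shows that with the required probability every cascade of duration $m$ on every such $S$ satisfies
$$D^{\rm true}+D^{\rm obs}+\lambda m\ge25\Delta/\varepsilon.\tag{5}$$
We work on this event. The left side of (5) is positive, so bounding it above by $24\Delta/\varepsilon$ gives a contradiction.

*Proof of Theorem 1.* If no suitable $S'$ exists, assign to each candidate a unit vector violating (2), and use $(*)$. Then $D^{\rm true}+\lambda m\le\Delta/\varepsilon$ and $D^{\rm obs}\le D^{\rm true}+\Delta$. So the left side of (5) is at most $3\Delta/\varepsilon$. ∎

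*Proof of Theorem 2.* Write $\kappa=\kappa(m/|S|)>1/4$ and $D^*=\max(D^{\rm true},D^{\rm obs})$. By Lemma 1, every balanced cascade on $S$ of duration $m$ has $D^*\ge\kappa\lambda m$.

Suppose (a) fails. Each candidate $S'$ carries a unit vector of sum zero on which one of the two forms is less than $(\kappa-\varepsilon)\lambda$. The resulting cascade satisfies
$$\kappa\lambda m\le D^*\le(\kappa-\varepsilon)\lambda m+\Delta.$$
Thus $\lambda m\le\Delta/\varepsilon$, and the left side of (5) is at most $3\lambda m+2\Delta\le5\Delta/\varepsilon$.

Suppose (b) fails. Each candidate carries a unit vector of sum zero which either violates (3) or makes one of the forms less than $\lambda/8$. In both cases the larger form is at most $\lambda/8$ plus $2/\varepsilon$ times the difference between the forms. So
$$\lambda m/4\le D^*\le\lambda m/8+2\Delta/\varepsilon.$$
Thus $\lambda m\le16\Delta/\varepsilon$, and the left side of (5) is at most $24\Delta/\varepsilon$. ∎

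### 2.4 The stopping rule

*Proof of Corollary 1.* Choose $\eta\le\min(\varepsilon,1/200)$ with $\kappa(2\eta)\ge1-\varepsilon/8$. Take $m=\max(1,\eta n)$, $r=n/2$ and accuracy $\varepsilon/8$. For a suitable $k_0$, condition (1) holds whenever $\lambda t\ge k_0$.

Use Theorem 2(a) if $\eta n\ge1$, and Theorem 1 otherwise. For fixed $\lambda,t$ with $\lambda t\ge k$, we obtain the following with probability at least $1-e^{-c_0kn}$. If either network has gap at least $\lambda$ on a set of size at least $n/2$, then the other has gap at least $(1-\varepsilon/4)\lambda$ after at most $\varepsilon n$ deletions.

First take $\lambda=\gamma_{\delta-\varepsilon}(G^{\rm true})$ and $t=k/((1-\varepsilon)\lambda)$. On the corresponding event, $\gamma_\delta(\mathbf M(t))\ge k$, so $T_k\le t$.

Next take $\lambda=(1+\varepsilon)\gamma_{\delta+\varepsilon}(G^{\rm true})$ and $t=k/\lambda$. Since $\gamma_\delta(\mathbf M(\cdot))$ is nondecreasing and right-continuous, $T_k\le t$ implies $\gamma_\delta(G^{\rm obs}(t))\ge\lambda$. On the corresponding event this gives $\gamma_{\delta+\varepsilon}(G^{\rm true})\ge(1-\varepsilon/4)\lambda$, which is false. ∎

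## 3 Concentration inequalities for cascades

Two direct approaches to Proposition 1 fail. A union bound over deletion orders costs $m\log m$, which can far exceed $\ell(m)$. Replacing $q_{xy}$ by $\|U_x-U_y\|^2$ can increase it to order $\sqrt{q_{xy}}$, which is too much when weights are unbounded. We will treat squared distances first, and then the edges affected by deletions.

### 3.1 Reduction to random signs

Let $N$ be the edge set of a finite multigraph on $V$, with parallel edges counted separately. Let $(\sigma_e,\ e\in N)$ be independent uniform signs. For $\mathcal T\subset\mathbb R^N$ write
$$R(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}|\langle\sigma,v\rangle|.$$
We use three standard facts.

- **Concentration** [2, Theorem 6.10]. If $\|v\|\le\rho$ on $\mathcal T$, the supremum exceeds $R(\mathcal T)+\rho\sqrt{8u}$ with probability at most $e^{-u}$. Hence a union of $J$ such sets has $R(\bigcup\mathcal T_j)\le\max_jR(\mathcal T_j)+C\rho\sqrt{\log(2J)}$.
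- **Contraction** [11, Theorem 4.12]. Applying to each coordinate an $L$-Lipschitz function that vanishes at 0 multiplies $R$ by at most $2L$.
- **Haussler's bound** [9]. Let a family of subsets of a finite set $\Omega$ have VC dimension at most $d$, where $d\ge1$. For $0<\rho<1$ there are at most $(C/\rho)^d$ representatives in the family such that each member differs from a representative in at most $\rho|\Omega|$ points. This applies to the sets $\{\omega:\psi(\omega)\ge0\}$, where $\psi$ ranges over a $d$-dimensional space of functions.

The next lemma turns bounds at each energy level into a relative bound.

**Lemma 2** *Consider a collection of pairs $(v,D)$ with $\|v\|^2\le4D$, and let $H\ge1$. Suppose that for each $D'>0$ the vectors with $D\le D'$ form a set with $R\le\sqrt{HD'}$. Then for $\alpha>0$ and $u\ge0$, with probability at least $1-e^{-u}$, every pair satisfies*
$$|\langle\sigma,v\rangle|\le\alpha D+C(H+u)/\alpha.$$

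*Proof.* For $i\ge0$, apply concentration at the level $D_i=2^i(H+u)/\alpha^2$, with failure probability $e^{-u-i-1}$. The resulting bound is
$$C\sqrt{2^i(i+1)}\,(H+u)/\alpha\le(2^{i-1}+C)(H+u)/\alpha.$$
For each pair use the least $i$ with $D\le D_i$. ∎

**Lemma 3** *Let $1\le m\le n$ and $D>0$. Let $\mathcal T$ consist of the vectors $(q_e^I,\ e\in N)$, over all $I$ and all cascades on $V$ of duration $m$ with $\sum_{e\in N}q_e\le D$. Then $R(\mathcal T)\le C\sqrt{\ell(m)D}$.*

We prove this in section 3.3.

*Proof of Proposition 1.* We may assume $S=V$, since decreasing $n$ decreases $\ell(m)$. Write $M=\mathbf M(t)$, $\mu=tw$ and $\beta=\alpha/2$. Let $\mathcal B$ be the event that some cascade and some $I$ satisfy
$$|\langle M-\mu,q^I\rangle|>\beta\langle M+\mu,q\rangle+z.$$
On $\mathcal B$ choose such a cascade and $I$, as a function of $M$.

Let $M'$ be an independent copy of $M$. Recall that $0\le q^I\le q\le4$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$ we have both
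$$|\langle M'-\mu,q^I\rangle|\le4\sqrt{\langle\mu,q\rangle}\le\tfrac\beta2\langle\mu,q\rangle+\tfrac8\beta\qquad\text{and}\qquad\langle M',q\rangle\le4\langle\mu,q\rangle.$$
In that case
$$|\langle M-M',q^I\rangle|>\tfrac\beta8\langle M+M',q\rangle+z-\tfrac8\beta.\tag{6}$$

Given the multigraph $N=M+M'$, its edges are assigned to $M$ or $M'$ by independent fair coins. Take $z=C(\ell(m)+u)/\beta$. By Lemmas 2 and 3, the probability that (6) holds for some cascade and some $I$ is at most $e^{-u-1}$. So $\mathbb P(\mathcal B)\le e^{-u}$.

Outside $\mathcal B$, take $I$ to be the set of times at which the observed form exceeds the true form, and then its complement. Adding the two bounds gives the result. ∎

### 3.2 Squared distances

For $e=xy$ write $\nabla_eU=U_x-U_y$, using any fixed orientation.

**Lemma 4** *Let $1\le m\le n$. Let $\mathcal T$ consist of the vectors $(\|\nabla_eU\|^2,\ e\in N)$, over Hilbert space valued $U$ with*
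$$\|U_x\|\le1,\qquad\sum_x\|U_x\|^2\le m,\qquad\sum_{e\in N}\|\nabla_eU\|^2\le D.$$
*Then $R(\mathcal T)\le C\sqrt{\ell(m)D}$.*

*Proof.* For real functions put
$$Q(f,g)=\sum_{e\in N}\sigma_e\nabla_ef\,\nabla_eg,\qquad Q(f)=Q(f,f),\qquad\mathcal D(f)=\sum_{e\in N}(\nabla_ef)^2.$$
Fix $\alpha>0$. Below, $Z_1$ and $Z_2$ are nonnegative functions of $\sigma$ with expectations at most $C$.

*One level.* Consider functions with $|g|\le1$ supported on a fixed set of size $b\ge1$. Their gradients lie in a space of dimension at most $b$, so the gradients with $\mathcal D(g)\le D'$ have $R\le\sqrt{bD'}$. By contraction, their coordinatewise squares have $R\le8\sqrt{bD'}$.

Apply Lemma 2 with $u=(2+z)\ell(b)$. Summed over all supports, the failure probabilities total at most $e^{-z}$. By homogeneity we obtain
$$|Q(g)|\le\alpha\mathcal D(g)+\alpha^{-1}Z_1\|g\|_\infty^2\,\ell(|{\rm supp}\,g|)\quad\text{for all }g.\tag{7}$$

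*Nearby levels.* Given $f$, round its values independently and without bias to adjacent numbers of the form $\pm2^{-j}$, $j\in\mathbb Z$, leaving zeros fixed. Call the result $\tilde f$, and write $\tilde{\mathbb E}$ for expectation over the rounding. Put
$$f_j=\tilde{\mathbb E}\big[\tilde f\,1_{\{|\tilde f|=2^{-j}\}}\big],\qquad n_j=\#\{x:|f(x)|>2^{-j-1}\},\qquad\Lambda(f)=\sum_j4^{-j}\ell(n_j).$$
Then $f=\sum_jf_j$. Each $f_j$ is a 2-Lipschitz function of $f$, is bounded by $2^{-j}$, and vanishes unless $2^{-j-1}<|f|<2^{-j+1}$. At most four indices $j$ contribute to any edge, so $\sum_j\mathcal D(f_j)\le16\mathcal D(f)$. Polarization and (7) give
$$\sum_{|i-j|\le2}|Q(f_i,f_j)|\le C\alpha\mathcal D(f)+C\alpha^{-1}Z_1\Lambda(f).\tag{8}$$

*Distant levels.* Set $v_j(e)=-\tilde f(x)\tilde f(y)$ if $e$ has ends $x,y$ with $|\tilde f(y)|=2^{-j}$ and $|\tilde f(x)|\ge2^{3-j}$. Otherwise set $v_j(e)=0$. For $i\le j-3$ the supports of $f_i$ and $f_j$ are disjoint, so
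$$\sum_{i\le j-3}Q(f_i,f_j)=\tilde{\mathbb E}\langle\sigma,v_j\rangle.$$
Each edge contributes to at most one $v_j$, and when it does, $|\tilde f(x)|\le2|f(x)|\le4|\nabla_ef|$. Hence $\sum_j4^j\|v_j\|^2\le16\mathcal D(f)$.

The vector $4^jv_j$ is determined by the finite sequence of nonzero vectors among
$$\xi_i={\rm sgn}(\tilde f)1_{\{|\tilde f|\ge2^{-i}\}},\qquad i\le j.$$
The support of $\xi_i$ has size at most $n_i$. At most $e^{2\ell(b)}$ vectors in $\{0,\pm1\}^V$ have support size $b$. Thus the weights $\prod_i\exp(-4\ell(|{\rm supp}\,\xi_i|))$, summed over all nonempty finite sequences of nonzero sign vectors, total at most 1. Hoeffding's inequality and a union bound with these weights give
$$\langle\sigma,v_j\rangle^2\le Z_2\|v_j\|^2\sum_{i\le j}\ell(n_i)$$
simultaneously for all $f$, $\tilde f$ and $j$. Therefore
$$\sum_j|\langle\sigma,v_j\rangle|\le\alpha\sum_j4^j\|v_j\|^2+\frac{Z_2}{\alpha}\sum_j4^{-j}\sum_{i\le j}\ell(n_i)\le16\alpha\mathcal D(f)+\frac{2Z_2}{\alpha}\Lambda(f).$$
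With (8), this proves
$$|Q(f)|\le C\alpha\mathcal D(f)+C\alpha^{-1}(Z_1+Z_2)\Lambda(f)\quad\text{for all }f.\tag{9}$$

*From scalars to vectors.* Use the elementary inequality $\ell(b)\le bL+ne^{-L}$ with $b=n_j$ and $L=2\log^+(4^{-j}n/m)$. Summing geometric series gives
$$\Lambda(f)\le Cm+C\sum_xf(x)^2\log^+\big(4f(x)^2n/m\big).$$
Let $f$ be a centered Gaussian vector with covariance $\langle U_x,U_y\rangle$. Its variances are at most 1 and sum to at most $m$, so the mean of $\Lambda(f)$ is at most $C\ell(m)$. Averaging (9) over $f$ gives
$$\sup_{v\in\mathcal T}|\langle\sigma,v\rangle|\le C\alpha D+C\alpha^{-1}(Z_1+Z_2)\ell(m).$$
Take expectations, with $\alpha=\sqrt{\ell(m)/D}$. ∎

### 3.3 Edges affected by deletions

*Proof of Lemma 3.* Put $A=\{x:\|U_x\|>1/2\}$ and $B=\{x:\|U_x\|=1\}$. Then $|A|\le4m$, and there are at most $e^{C\ell(m)}$ possible pairs $(A,B)$. All vectors in $\mathcal T$ have norm at most $2\sqrt D$. By concentration we may therefore fix $A$ and $B$.

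Label the ends of each edge $e=xy$ so that $\tau_x\le\tau_y$, and define
$$h_e=\int_{I\cap[\tau_x,m]}g_s(y)^2\,ds.$$
Then
$$q_e^I=\|1_I\nabla_eU\|^2-h_e,\qquad h_e\le2\sqrt{q_e}.\tag{10}$$
For the inequality, note that $h_e>0$ forces $x\in B$. In that case $h_e\le1-a_y(\tau_x)$, and (4) applies.

Let $N_0$ be the set of edges inside $A$, and $N_1$ the set of edges from $B$ to $V\setminus A$. On $N_1$ we have $q_e\ge1/4\ge h_e$, so $|N_1|\le4D$. Outside $N_0\cup N_1$ we have $h_e=0$. Thus
$$\sum_{e\notin N_0}\|1_I\nabla_eU\|^2\le2D,$$
and Lemma 4 handles these squared distances. It remains to bound $R$ for the vectors
$$v_e=q_e^I\quad(e\in N_0),\qquad v_e=-h_e\quad(e\in N_1).$$
We will write $v$ as the mean of a random vector that has good approximations in small finite sets.

*A random vector with mean $v$.* For $\theta\ge0$, let $\tau_y^\theta$ be the largest $s\in[0,m]$ with $\int_{I\cap[s,m]}g_{s'}(y)^2ds'\ge\theta$. Put $\tau_y^\theta=-1$ if there is no such $s$. Then
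$$h_e\ge\theta\iff\tau_x\le\tau_y^\theta.\tag{11}$$
For $\theta>0$, the comparison with the two ends exchanged never holds.

Let $W$ be a Brownian motion, and put
$$f(y,\theta)=\int_{I\cap[0,\tau_y^\theta]}g_s(y)\,dW_s.$$
Let $\theta_e$ be the largest element of $\{0\}\cup\{i^{-8}:i\ge1\}$ not exceeding $h_e$. Then $h_e-\theta_e\le Ch_e^{9/8}$ and $h_e\le2^8\theta_e$. Define
$$Y_e=\big(f(x,0)-f(y,\theta_e)\big)^2-(h_e-\theta_e)\quad(e\in N_0),\qquad Y_e=-h_e\quad(e\in N_1).\tag{12}$$
The Gaussian being squared has variance $q_e^I+h_e-\theta_e$, so $\mathbb E_WY=v$. By (10), and because $q_e,h_e\le\|\nabla_eU\|^2\le4$,
$$\mathbb E_WY_e^2\le C(q_e^2+h_e^{9/4})\le Cq_e\|\nabla_eU\|^{1/2},\qquad e\in N_0.\tag{13}$$
In particular, $\mathbb E_W\|Y\|^2\le CD$.

**Claim.** *For each $K=2,4,8,\dots$ there is a finite set $\mathcal N_K$, not depending on the cascade or on $I$, with*
$$\log|\mathcal N_K|\le C\ell(m)K^{15/8}\log K,$$
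*such that each $Y$ has an $\mathcal N_K$-valued approximation $Y^K$ with $\mathbb E_W\|Y-Y^K\|^2\le CD/K^2$.*

The claim finishes the proof. Put $\mathcal N_1=\{0\}$ and $Y^1=0$. Let $Z^K$ be the maximum of $|\langle\sigma,p-p'\rangle|/\|p-p'\|$ over $p\in\mathcal N_{2K}$ and $p'\in\mathcal N_K$, with $0/0=0$. Since $v=\sum_K\mathbb E_W(Y^{2K}-Y^K)$,
$$\sup_v|\langle\sigma,v\rangle|\le C\sqrt D\sum_{K=1,2,4,\dots}Z^K/K.$$
We have $\mathbb EZ^K\le CK^{15/16}\sqrt{\ell(m)\log(2K)}$. So the right side has expectation at most $C\sqrt{\ell(m)D}$.

We prove the claim in three steps.

*Step 1: restricting the set of edges.* We find $F\subset N_0$, belonging to a fixed family of at most $(CK^{15})^{4m}$ sets, such that
$$|F|\le CK^{28}D,\qquad\sum_{e\in N_0\setminus F}\mathbb E_WY_e^2\le CD/K^2.\tag{14}$$

Damp each vertex shortly before its deletion, by setting
$$\chi(a)=\min(1,16K^8(1-a)),\qquad\tilde U_x(s)=\chi(a_x(s))g_s(x).$$
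Then $\|\tilde U_x-U_x\|\le K^{-4}/4$. Also
$$\tilde U_x-\tilde U_y=\chi(a_x)(U_x-U_y)+(\chi(a_x)-\chi(a_y))U_y.$$
The first term vanishes after $\tau_x$, and (4) bounds the second. This gives $\|\nabla_e\tilde U\|\le33K^8\sqrt{q_e}$.

Call $e$ *long* if $\|\nabla_eU\|\ge K^{-4}$. Such an edge has $\|\nabla_e\tilde U\|\ge K^{-4}/2$. Let $z\in\mathbb R^A$ be a centered Gaussian vector with covariance $\langle\tilde U_x,\tilde U_y\rangle$. For a long edge in $N_0$, we have $\mathbb P(|\nabla_ez|<2K^{-6})\le CK^{-2}$. By Markov's inequality we can fix a realization of $z$ for which
$$\sum_{e\in N_0}(\nabla_ez)^2\le CK^{16}D,\qquad\sum_{\substack{e\in N_0\text{ long}\\|\nabla_ez|<2K^{-6}}}q_e\le CD/K^2.$$

Gradients on $N_0$ form a space of dimension at most $4m$. Its ball of radius $CK^8\sqrt D$ has a $K^{-7}\sqrt D$-net of size at most $(CK^{15})^{4m}$. Let $\zeta$ be a nearest net point to $\nabla z$, and take
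$$F=\{e\in N_0:|\zeta_e|\ge K^{-6}\}.$$
The bound on $|F|$ follows. At most $D/K^2$ edges outside $F$ have $|\nabla_ez|\ge2K^{-6}$. Hence the long edges outside $F$ have $\sum q_e\le CD/K^2$. Applying (13) separately to these edges and to the edges that are not long proves (14).

*Step 2: rounding.* For $y\in A$, let $\Theta_y$ consist of all numbers in $[K^{-15},1]$ of the form $i^{-8}$ or $(1+1/K)^{-i}$, with $i$ an integer. There are at most $CK^{15/8}$ of these.

For $y\notin A$, let $\Theta_y$ consist of the multiples of $1/K$ in $(0,\|U_y\|^2]$. These latter sets have total size at most $Km$, so there are at most $(2en/m)^{Km}$ choices for them.

For $e\in F\cup N_1$, let $h'_e$ be the largest element of $\Theta_y\cup\{0\}$ not exceeding $h_e$. For $e\in F$, let $\theta'_e=\theta_e$ if $\theta_e\ge K^{-15}$, and $\theta'_e=0$ otherwise. Round each of the at most $CmK^{15/8}$ numbers
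$$f(y,\theta),\qquad y\in A,\ \theta\in\Theta_y\cup\{0\},$$
to the nearest multiple of $K^{-15}$ in $[-K^{15},K^{15}]$. Define $Y'$ on $F\cup N_1$ by (12), using $h'_e$, $\theta'_e$ and the rounded values. Set $Y'=0$ elsewhere.

On $F$ there are three sources of error.

- We have $0\le h_e-h'_e\le h_e/K+2K^{-15}$.
- Rounding changes each Gaussian by at most $CK^{-15}$ in $L^4$.
- If $\theta'_e\ne\theta_e$, then $\theta_e<K^{-15}$. The Gaussian being squared has variance at most $q_e+CK^{-15}$, and it is changed by a Gaussian of variance $\theta_e$.

With (10), these give
$$\mathbb E_W(Y_e-Y'_e)^2\le C(K^{-2}q_e+K^{-30}),\qquad e\in F.$$
On $N_1$ the error is at most $1/K$ per edge. By (14), $\mathbb E_W\|Y-Y'\|^2\le CD/K^2$.

*Step 3: describing the order of events.* Fix $F$ and the sets $\Theta_y$. Let $\Omega$ be the set of triples $(e,y,\theta)$ in which $e\in F\cup N_1$, $y$ is an end of $e$ whose other end $x$ lies in $A$, and $\theta\in\Theta_y$. Then $|\Omega|\le CK^{30}D$.

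The *pattern* of the cascade is the subset of $\Omega$ on which $\tau_x\le\tau_y^\theta$. By (11), it determines all $h'_e$ and $\theta'_e$. It also determines the labelling of the ends whenever $\theta'_e>0$, and otherwise the labelling does not matter. So the pattern and the rounded values determine $Y'$.

The comparisons are linear inequalities in $d\le CmK^{15/8}$ real variables, namely the $\tau_x$ for $x\in A$ and the $\tau_y^\theta$ for $\theta\in\Theta_y$. Haussler's bound supplies at most $(CK^{32})^d$ representative patterns. Every pattern differs from one of them in at most $CD/K^2$ places.

Define $Y^K$ like $Y'$, but using the representative pattern. This changes at most $CD/K^2$ coordinates. The representative does not depend on $W$, so each change has second moment at most $C$. Hence $\mathbb E_W\|Y-Y^K\|^2\le CD/K^2$.

Finally, $Y^K$ is determined by $F$, the sets $\Theta_y$, the representative pattern and the rounded values. The logarithm of the number of possibilities is at most
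$$Cm\log K+CK\ell(m)+CmK^{15/8}\log K.$$
This proves the claim, and with it Lemma 3. ∎

## 4 Small gaps

Theorem 2 requires $\lambda t$ to be large. If the observed set contains nearly all vertices, the inference about the true network needs only $n\lambda t$ to be large. At bounded times this includes gaps of order $n^{-2/3}$, as in a three-dimensional lattice.

**Proposition 2** *Let $0<\eta<1/4$, $0<\varepsilon\le1$ and $\lambda,t>0$. If $\gamma_\eta(G^{\rm true})<(\kappa(\eta)-2\varepsilon)\lambda$, then*
$$\mathbb P\big(\gamma_{\varepsilon\eta/4}(G^{\rm obs}(t))\ge\lambda\big)\le\exp(-\varepsilon^2\eta n\lambda t/11).$$

*Proof.* Put $m=\eta n$ and $\kappa=\kappa(\eta)$. By hypothesis and $(*)$, there is a deterministic balanced cascade on $V$ of duration $m$ with $D^{\rm true}\le(\kappa-2\varepsilon)\lambda m$. Take $P$ from Lemma 1, and put
$$X=\sum_eM_e(t)\|\nabla_eP\|^2.$$
Then $\mathbb EX\le(\kappa-2\varepsilon)\lambda tm$.

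Removing $b$ of the points $P_x$ lowers their sum of squared distances from their mean by at most $4b$. So the event in the proposition implies $X\ge(\kappa-\varepsilon)\lambda tm$. The variable $X$ is compound Poisson, with jumps at most 4 and variance at most $4\lambda tm$. Bernstein's inequality bounds the probability by $\exp(-3\varepsilon^2\lambda tm/32)$. ∎

## 5 Final remarks

### 5.1 What cannot be improved

*The exponent.* Let $G^{\rm true}$ be a perfect matching with weights $\lambda$. For (2) to hold, every edge with $M_e(t)>(1+3\varepsilon/2)\lambda t$ must lose an end. When $\varepsilon^2\lambda t\ge1$, each edge independently has this property with probability at least $\exp(-C\varepsilon^2\lambda t)$. So in the case $r=0$, the exponent in Theorem 1 is optimal up to the constant.

A star with weights $\lambda$ gives the same lower bound for keeping the gap, when $\varepsilon\le1/2$. A set with observed gap at least $(1-\varepsilon)\lambda$ contains at most one leaf with $M_e(t)<(1-\varepsilon)\lambda t$.

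*The additive term.* For the complete graph with weights $1/n$ at time $t=1/2$, all observed components are small with high probability. So (3) fails on every large set, and the term $\lambda\|f\|^2$ cannot be dropped from (2).

*The slack in size.* Take a unit-weight star on $n-\lfloor\delta n\rfloor$ vertices, and attach the other vertices by negligible weights. Halving the weight of one uniformly chosen edge of the star roughly halves $\gamma_\delta$. The chi-squared divergence between the two laws of the observations is $O(e^{t/4}/n)$. So $\gamma_\delta$ itself cannot be estimated in bounded time. The same example shows that the set $S'$ in Theorem 1 must in general depend on the unknown weights.

We do not claim that the rate at which $\kappa(\eta)\to1$ is optimal, or that $T_k$ is the fastest valid rule on each individual network.

### 5.2 Percolation

Theorems 1 and 2 also hold when the $M_e$ are independent Bernoulli variables with means $tw_e\le1$. The only change is in the proof of Proposition 1, where one conditions on $N=|M-M'|$ and uses $N\le M+M'$.

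For example, let any finite graph have spectral gap $\lambda$, and retain its edges independently with probability $p$. Fix $\varepsilon$, and suppose $p\lambda$ exceeds a constant depending only on $\varepsilon$. Then, with probability tending to 1 as $n\to\infty$, the percolated graph has an induced subgraph with gap at least $(1-\varepsilon)p\lambda$ that omits at most $n\exp(-c'\varepsilon^2p\lambda)$ vertices. Here $c'>0$ is absolute.

### 5.3 Earlier work

The case $m=1$, $r=0$ of Theorem 1 follows from matrix Chernoff bounds; see [13,17,18]. For sparse Erdős–Rényi graphs, Feige and Ofek [7] restored concentration by deleting vertices, and Coja-Oghlan [3] found a large subgraph with nearly optimal normalized gap.

Le, Levina and Vershynin [10] treat independent edges with probabilities $p_{xy}$. After a regularization based on the observed degrees, they bound the adjacency error by $O(\sqrt d)$, where $d=n\max p_{xy}$. That parameter has order $n$ as soon as one edge has probability of order 1. For comparison, suppose only that the expected degrees are at most $d$. For $C\le K\le\sqrt d$, Theorem 1 gives Laplacian error at most $3K\sqrt d$ after at most $n\exp(1-cK^2)$ deletions.

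Expansion in percolated pseudo-random regular graphs is studied by Ofek [12] and by Diskin and Krivelevich [6]. The latter work near the critical point, which our results do not reach. Finding and testing large induced expanders are studied in [14,15], and the tester in [15] also needs slack in the size.

Several ingredients have familiar relatives. Repeated deletion of obstructions is the basis of expander pruning [16], and scoring points by squared coordinates resembles filtering in robust statistics [5]. The logarithmic cutoff in Lemma 1 is in the spirit of IMS localization [4]. The dyadic decomposition in Lemma 4 descends from the argument of Kahn and Szemerédi [8]. Symmetrization, peeling and chaining are standard [2,11].
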